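# A Sharp Step-Size Threshold for Zeroth-Order Langevin Dynamics on a Manifold of Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Langevin dynamics (ZOLD) seeks the minimizer of least Hessian trace by tying its smoothing radius to the inverse temperature, $\eta=\beta^{-(1+\tau)/4}$. Its existing guarantee uses a step size $\lambda$ that is exponentially small in $\beta$. We determine how far this can be relaxed when the minimizers form a connected manifold. We assume exact evaluations of a smooth dissipative loss, non-degeneracy conditions on the manifold, and only strict saddles off it, and we let $\beta\to\infty$ and $\lambda\to0$ in fixed dimension. Over losses whose Hessian on the manifold has rank $r\ge2$ and norm at most $L$, the critical step size is
$$\lambda^\star=\frac{(3.591\ldots)\min\{\tau,(1+\tau)/4\}}{(r-1)L^2}\cdot\frac{\log\beta}{\beta^{(1-\tau)/2}}.$$
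Up to $\lambda^\star$, the invariant law concentrates at the flattest minimizer. At any constant factor above $\lambda^\star$, it can concentrate elsewhere. Both statements follow from a variational rule for the selected minimizer. Far above the threshold, ZOLD minimizes the trace only locally, and chooses among these local minimizers by the largest Hessian eigenvalue.

## 1 Introduction

Two-point zeroth-order (ZO) methods make it possible to fine-tune large models without backpropagation (Malladi et al., 2023). They follow the gradient of a smoothed loss, and so prefer minimizers with small Hessian trace (Zhang et al., 2025). Anonymous (2026) introduced ZOLD to make this preference global. The update is
$$\theta_{k+1}=\theta_k-\lambda G_\eta(\theta_k,Z_{k+1})+\sqrt{2\lambda/\beta}\,\xi_{k+1},\tag{1}$$
where $G_\eta$ is the two-point estimator. Their Theorem 4.4 shows that the iterates approach a Gibbs measure that concentrates on the flattest global minimizers.

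That theorem requires $\lambda$ to scale with the square of a contraction rate, and the available estimate of this rate is exponentially small in $\beta$. It leaves open whether larger steps change the selected solution or only defeat the proof. The question is most natural when the minimizers form a continuum, as in overparameterized models, because flatness is then all that distinguishes them.

We answer it for a connected manifold of minimizers. Each local minimizer of the trace on the manifold traps the algorithm, and there are two ways out. The Langevin noise can carry the iterate over a barrier of the trace. Alternatively, a run of unusually long probes $Z$ can throw it off the manifold. The second route depends on the top Hessian eigenvalue. Flatness selection can fail once the two routes have comparable cost.

**Table 1:** Analyses of ZO methods. Our result is sharp, but covers fewer landscapes than the earlier Langevin bounds.

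| Work | Landscape | Flat minima | Sharp step size for selection |
|---|---|---|---|
| Zhang et al. (2025) | convex | ✓ | × |
| Naldi et al. (2026) | dissipative | × | × |
| Anonymous (2026) | dissipative | ✓ | × |
| Bruno & Lim (2026) | strongly convex at infinity | ✓ | × |
| This paper | Assumptions 4.1 and 4.2 | ✓ | ✓ |

Our results hold under Assumptions 4.1 and 4.2, in fixed dimension, as $\beta\to\infty$ and $\lambda\to0$:

- We locate the invariant law for every scaling of the step size (Theorem 4.3).
- We obtain the worst-case critical step size with its exact constant, and the exact worst-case excess trace in a range above it (Theorem 4.4).
- We show that, up to the threshold, selection takes time $\lambda K=\exp(\Theta(\beta^{(1-\tau)/2}))$ if the trace has a non-global local minimizer. The upper bound is for a randomly chosen iterate (Section 4.3).

Appendix A reviews related work and credits the techniques we use.

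## 2 Preliminaries

**Notation.** For a loss $u:\mathbb R^d\to\mathbb R$, write $g=\nabla u$ and $H=\nabla^2u$. The Euclidean norm is $|\cdot|$, the Wasserstein-1 distance is $W_1$, and $\mu(f)=\int f\,d\mu$. Constants may depend on $u$, $d$ and $\tau$, but not on $\beta$ or $\lambda$.

### 2.1 ZOLD and its target

In (1), the $Z_k$ and $\xi_k$ are independent standard Gaussian vectors, independent of $\theta_0$. For a fixed $\tau\in(0,1)$,
$$G_\eta(\theta,Z)=\frac{u(\theta+\eta Z)-u(\theta-\eta Z)}{2\eta}Z,\qquad \eta=\beta^{-(1+\tau)/4}.$$
The mean of $G_\eta$ is $\nabla u_\eta$, where $u_\eta(\theta)=\mathbb E\,u(\theta+\eta Z)$. The intended target is
$$\pi^\star\propto\exp\!\big(-\beta[u+\tfrac12\eta^2\operatorname{tr}H]\big).$$

### 2.2 Flatness on the set of minimizers

Normalize $\min u=0$ and let $M=\{u=0\}$. For $x\in M$, put
$$T(x)=\tfrac12\operatorname{tr}H(x),\qquad h(x)=\|H(x)\|_{\rm op},\qquad B=\beta\eta^2=\beta^{(1-\tau)/2}.$$
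On $M$, the target density is proportional to $e^{-BT}$. We call a local minimizer of $T$ on $M$ a *trap*. Derivatives of $T$ are always taken along $M$.

## 3 The Escape-Cost Framework

This section motivates and defines the quantities in our theorems. The estimates sketched here are proved in Appendix D.

### 3.1 Climbs and bursts

Climbing along $M$ by a height $\Delta T$ has probability roughly $e^{-B\Delta T}$.

Now consider a probe along the top eigenvector with $\lambda h|Z|^2=y$. It has probability roughly $e^{-y/(2\lambda h)}$, and it multiplies that component of the gradient by $1-y$. The least cost of growth by a factor $e$ is therefore $c_0/(\lambda h)$, where
$$c_0=\min_{y>2}\frac{y}{2\log(y-1)}=1.7955\ldots\tag{2}$$
When $\lambda$ is close to $1/B$, a displacement of size $\beta^{-\alpha}$ is comparatively cheap, where
$$\alpha=\min\{\tau,(1+\tau)/4\}.$$
The exponent $\tau$ comes from the cubic term of the finite difference, and $(1+\tau)/4$ comes from the Langevin noise. A *burst* amplifies this displacement to order one, after which two more probes can send the iterate anywhere on $M$. A burst at $x$ has probability roughly $e^{-B\sigma_\beta/h(x)}$, with
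$$\sigma_\beta=\frac{c_0\alpha\log\beta}{\lambda B}.$$

### 3.2 The selected set

The iterate may climb first and burst afterwards. For $0<\sigma<\infty$, define
$$\Lambda_\sigma(x)=\inf_\gamma\max\Big\{\max_sT(\gamma(s)),\ T(\gamma(1))+\frac{\sigma}{h(\gamma(1))}\Big\},\qquad E_\sigma=\Lambda_\sigma-T,$$
where $\gamma:[0,1]\to M$ ranges over continuous paths from $x$. We call $E_\sigma$ the *escape cost*, and set
$$S_\infty=\arg\min_MT,\qquad S_\sigma=\arg\max_ME_\sigma,\qquad S_0=\arg\min_{\text{traps}}h.$$

## 4 Theoretical Analysis

### 4.1 Assumptions

The first assumption is a special case of the conditions that Anonymous (2026) places on the loss.

**Assumption 4.1 (Regularity and dissipativity).** *Function values are exact. The loss $u$ is $C^\infty$, and each derivative of order at least two is bounded. Moreover, $g(\theta)\cdot\theta\ge c_1|\theta|^2-c_2$ for some $c_1,c_2>0$. The law of $\theta_0$ is fixed and has a finite second moment.*

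The second describes a landscape with many minimizers and no spurious ones.

**Assumption 4.2 (Manifold of minimizers).**

*(a) $M$ is a compact connected smooth manifold without boundary, of codimension $r<d$, and $H$ has rank $r$ on $M$.*

*(b) At every critical point of $u$ outside $M$, the Hessian has a negative eigenvalue.*

*(c) All critical points of $T$ on $M$ are non-degenerate.*

*(d) If $\tau<1/3$, the tensor $\nabla^3u$ vanishes nowhere on $M$.*

### 4.2 Selection rule and critical step size

Throughout, $\mu$ denotes either the invariant law of (1) or the averaged law $K^{-1}\sum_{k<K}\mathcal L(\theta_k)$. In the second case we require $\log(\lambda K)/B\to\infty$.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. Let $\beta\to\infty$ along a sequence with $\lambda\to0$ and $\sigma_\beta\to\sigma\in[0,\infty]$. Then*
$$\int\operatorname{dist}(\theta,S_\sigma)\,\mu(d\theta)\to0.$$

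Let $\mathcal U(r,L)$ consist of the losses that satisfy both assumptions with codimension $r$, have $h\le L$ on $M$, and have a unique global minimizer $m_\star$ of $T$. For these losses, $\pi^\star\to\delta_{m_\star}$ in $W_1$ (Appendix C).

**Theorem 4.4.** *Let $r\ge2$ and $L>0$, let $\beta\to\infty$ with $\lambda\to0$, and put*
$$\lambda^\star=\frac{2c_0\alpha}{(r-1)L^2}\cdot\frac{\log\beta}{\beta^{(1-\tau)/2}}.$$

*(i) If $\limsup\lambda/\lambda^\star\le1$, then $W_1(\mu,\pi^\star)\to0$ for every $u\in\mathcal U(r,L)$.*

*(ii) For every $\omega>1$, there is one loss $u\in\mathcal U(r,L)$ on $\mathbb R^{r+1}$ such that $W_1(\mu,\pi^\star)\to2$ whenever $\liminf\lambda/\lambda^\star\ge\omega$.*

*(iii) If $\lambda/\lambda^\star\to\omega\in[1,r-1]$, then*
$$\sup_{u\in\mathcal U(r,L)}\ \limsup_{\beta\to\infty}\big[\mu(\operatorname{tr}H)-\operatorname{tr}H(m_\star)\big]=(r-1)L\,(1-1/\omega).$$

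Part (i) replaces an exponentially small step by a polynomial one on this class. Part (ii) shows that the constant cannot be increased. It applies to the invariant law, so running longer does not repair the failure.

### 4.3 Iteration budget

For $\tau=1/2$, the value used in the experiments of Anonymous (2026),
$$\lambda^\star\approx\frac{1.35\,\beta^{-1/4}\log\beta}{(r-1)L^2}.$$
Even at this step size, selection is slow.

**Proposition 4.5.** *In the setting of Theorem 4.3, suppose that $\sigma>0$ and that $\theta_0$ is a trap. For every neighborhood $O$ of $\theta_0$, there is $c>0$ such that, for large $\beta$ and all $k$,*
$$\mathbb P(\theta_k\notin O)\le(1+\lambda k)e^{-cB}.$$

Thus time $\lambda K\ge e^{cB}$, with a smaller $c$ if needed, is necessary when the algorithm starts in the wrong trap.

Conversely, fix a loss and an accuracy in Theorem 4.4(i). Then there is a constant $C$ such that $\lambda K\ge e^{CB}$ suffices for the averaged law at large $\beta$. Otherwise, failures with $C\to\infty$ would form a sequence contradicting the theorem.

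## 5 An Extremal Example

Let $M$ be a unit circle in $\mathbb R^{r+1}$, with angle $\varphi$. Appendix E shows that any smooth positive profile of normal Hessian eigenvalues is realized by a loss satisfying our assumptions.

Fix $s\in(L/r,L)$ and $0<\epsilon<rs-L$. Choose the trace $t(\varphi)$ to have exactly four critical points, all non-degenerate:

- a minimum $L+\epsilon$ at $\varphi=0$, which is $m_\star$;
- a minimum $rs$ at $\varphi=\pi$, which we call $m'$;
- maxima $rL$ at $\varphi=\pm\pi/2$.

Take a smooth $\chi$ with values in $[0,1]$, supported in $|\varphi|<\pi/2$, with $\chi(0)=1$. Let the eigenvalues be
$$(1-\chi)\Big(\frac tr,\dots,\frac tr\Big)+\chi\Big(L,\frac{t-L}{r-1},\dots,\frac{t-L}{r-1}\Big)\in(0,L]^r.$$
The flattest point thus has one stiff direction, while $m'$ is isotropic.

Since $h(m')=s<L=h(m_\star)$, we have $S_0=\{m'\}$. For $0<\sigma<\infty$, the constant path gives $E_\sigma(m_\star)\le\sigma/L$. A path from $m'$ either ends on the isotropic half of the circle or crosses a maximum. Hence
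$$E_\sigma(m')\ge\min\Big\{\frac{r(L-s)}2,\ \min_{s\le a\le L}\Big[\frac{r(a-s)}2+\frac\sigma a\Big]\Big\}.$$
The inner minimum exceeds $\sigma/L$, and $S_\sigma$ consists of traps (Appendix B). Therefore
$$S_\sigma=\{m'\}\qquad\text{for all }\ 0\le\sigma<rL(L-s)/2.\tag{3}$$

For $\sigma=0$, letting $s\uparrow L$ and $\epsilon\downarrow0$ makes the selected trace approach $r$ times the optimum. This factor is the worst possible, since every $m\in S_0$ satisfies
$$\operatorname{tr}H(m)\le rh(m)\le rh(m_\star)\le r\operatorname{tr}H(m_\star).$$

## 6 Conclusion

On $\mathcal U(r,L)$, ZOLD finds the flattest minimizer for step sizes up to $\lambda^\star$ and can fail at any constant factor beyond it. The obstruction comes from the Gaussian probes themselves and requires no data noise.

**Limitations and Future Directions.** The results are asymptotic for a fixed loss and dimension, so they make no prediction for a particular language-model run. The positive result needs exact evaluations and a connected set of minimizers. We do not treat minibatches, annealing or the layerwise normalized variant. Bounded probes would remove the burst route described here, and finding their critical step size is a natural next question.

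## Appendix Roadmap

- Section A discusses earlier work.
- Section B derives basic estimates and shows that $\mu$ concentrates on traps.
- Section C finds the limit of $\pi^\star$.
- Section D proves Theorem 4.3 and Proposition 4.5.
- Section E constructs the example and proves Theorem 4.4.

## A Literature Review

**Flatness and Langevin methods.** Zhang et al. (2025) prove trace minimization by ZO descent on convex losses. The coupling of smoothing and temperature is due to Bruno et al. (2026) in the first-order setting. Anonymous (2026) and Bruno & Lim (2026) are the closest works. They prove Wasserstein bounds for central and forward differences, respectively, with constants exponential in $\beta$. Naldi et al. (2026) bound the excess risk in terms of a log-Sobolev constant. All of these give sufficient conditions.

**Multiplicative noise.** Power tails of random linear recursions go back to Kesten (1973). For SGD, see Gürbüzbalaban et al. (2021) on heavy tails and Mori et al. (2022) on power-law escape. Freidlin & Koralov (2023) and Koralov & Liu (2026) study polynomial time scales for degenerate diffusions, using powers of the distance as test functions. Our function $e^{F_2}$ below follows that idea.

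Song et al. (2026) show that mean-square stability of ZO descent is governed mainly by the trace. Our transition occurs far inside that stability region. It involves moments of order $1/\lambda$, which depend on the top eigenvalue.

**Metastability.** Slow motion along a manifold of minimizers is studied by Katzenberger (1991) and Li et al. (2022). Action functionals and flux balance come from Freidlin & Wentzell (2012), and Azizian et al. (2024) apply that theory to SGD. Our escape cost adapts the notion of depth in Hajek (1988). What is new here is the competition between climbs and bursts, together with the resulting selection rule and threshold.

## B Consequences of the Assumptions

From now on the hypotheses of Theorem 4.3 hold and $\beta$ is large. Write $\ell=\log\beta$, and let $P$ be the kernel of (1). The coupling gives $\eta^4\ll1/\beta\ll\eta^2$, each by a power of $\beta$.

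**One-step expansions.** Taylor's theorem gives
$$G_\eta=(g\cdot Z+\zeta)Z,\qquad|\zeta|\le C\eta^2|Z|^3,\qquad\zeta=\tfrac16\eta^2\nabla^3u[Z,Z,Z]+O(\eta^4|Z|^5),\tag{4}$$
and $\nabla u_\eta=g+\frac12\eta^2\nabla\Delta u+O(\eta^4)$. Hence, for $f=u$ or a fixed $f\in C_c^\infty$,
$$Pf-f=\lambda\big(-\nabla u_\eta\cdot\nabla f+\beta^{-1}\Delta f\big)+O\big(\lambda^2(|g|^2+\eta^4)\big).\tag{5}$$
In particular,
$$Pu-u\le-\tfrac12\lambda|g|^2+C\lambda/\beta.\tag{6}$$
Dissipativity gives $|g|^2\ge cu-C$, so (6) is a geometric drift condition. The transition density is also bounded below on compact sets. These two facts give a unique invariant law, under which $u$ is integrable (Meyn & Tweedie, 2009, Chapter 15).

With the convention $K=\infty$ for the invariant law, both choices of $\mu$ satisfy
$$|\mu P^k(f)-\mu(f)|\le k/K\quad(0\le f\le1),\qquad\mu(u-Pu)\le C/K.\tag{7}$$
We call a quantity *negligible* if it is $O(e^{-AB})$ for every $A$. By hypothesis, $1/(\lambda K)$ is negligible.

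**Geometry near $M$.** Fix a small $u_0>0$. On $\mathcal N=\{u\le u_0\}$, the nearest-point projection $\Pi$ onto $M$ is smooth, and $|g|^2\asymp u\asymp\operatorname{dist}(\cdot,M)^2$. Write $x=\Pi\theta$. The vector $g$ is normal to $M$ at $x$ up to $O(|g|^2)$. So, for smooth $\phi$ on $M$,
$$\nabla u_\eta\cdot\nabla(\phi\circ\Pi)=\eta^2\nabla T(x)\cdot\nabla\phi(x)+O\big(\|\phi\|_{C^1}(|g|^2+\eta^4)\big).\tag{8}$$
For $A\subset M$, define
$$R=\ell^{-5},\qquad\mathcal T_A=\{\theta:u(\theta)\le R^2,\ \Pi\theta\in A\},\qquad\nu(A)=\mu(\mathcal T_A).$$

**The escape cost.** For any path $\gamma$ from $x'$ to $x$, we have $\Lambda_\sigma(x')\le\max\{\Lambda_\sigma(x),\max_\gamma T\}$. Hence $\Lambda_\sigma$ is continuous, and it is locally constant where $E_\sigma>0$. Since $E_\sigma>0$ at traps, every maximizer of $E_\sigma$ is a trap.

**Lemma B.1.** *The laws $\mu$ have bounded second moments, $\nu(M)\to1$, and every weak limit of $\mu$ is supported on traps.*

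*Proof.* By (6) and (7), $\mu(|g|^2)=O(1/\beta)$. Dissipativity then bounds the second moments.

Let $\chi$ be a smooth cutoff supported in $\mathcal N$ and equal to one near $M$. We treat two cases together:
$$(f,\tilde\mu,\epsilon)=(u,\mu,1/\beta)\ \text{ on }\mathbb R^d,\qquad(f,\tilde\mu,\epsilon)=(T,\Pi_\#(\chi\mu),1/B)\ \text{ on }M.$$
Integrating (5) and using (7) gives, for fixed $\phi$,
$$|\tilde\mu(-\nabla f\cdot\nabla\phi+\epsilon\Delta\phi)|\le\epsilon\,(C\|\phi\|_{C^1}+o(1)).\tag{9}$$
In the first case, this holds for $\phi\in C_c^\infty$ with $|\nabla\phi|=O(|g|)$, because $\eta^2\mu(|g|)=o(1/\beta)$.

In the second case, it holds for every smooth $\phi$. To see this, apply (5) to $\chi\cdot(\phi\circ\Pi)$. Then use (8), the identity $\Delta(\phi\circ\Pi)=\Delta_M\phi(x)+O(|g|)$, and the bound $|g|\ge c$ on the support of $\nabla\chi$.

In both cases $\tilde\mu(|\nabla f|^2)=O(\epsilon)$; in the second, take $\phi=T$ in (9). So any weak limit $\tilde\mu_\infty$ is supported on critical points of $f$.

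Let $\Sigma$ be the compact set of critical points of $f$ with a negative Hessian eigenvalue. On $\Sigma$, the least eigenvalue is at most some $-b<0$. Fix $\delta\in(0,b/2)$. Cover $\Sigma$ by finitely many open sets carrying unit vector fields $e_i$ such that $w_i=e_i\cdot\nabla f$ satisfies
$$|\nabla w_i+b_ie_i|\le\delta,\qquad b_i\ge b.$$
Choose subordinate bump functions $\chi_i\ge0$ whose sum is at most one, and equals one on $\Sigma$. For small $s>0$, put
$$\phi=\sum_i\chi_i\vartheta(w_i),\qquad\vartheta(w)=\frac{w^2}{1+w^2/s^2}.$$
We have $w\vartheta'(w)\ge0$, $|\vartheta'(w)|\le2\min\{|w|,s\}$ and $\vartheta(w)\le s|w|$. Therefore
$$\|\phi\|_{C^1}=O(s),\qquad-\nabla f\cdot\nabla\phi\ge-(2\delta+O(s))|\nabla f|^2.$$
At critical points, $\Delta\phi=2\sum_i\chi_i|\nabla w_i|^2\ge\frac12b^2\mathbf 1_\Sigma$. Thus (9) gives $\frac12b^2\tilde\mu_\infty(\Sigma)\le C\delta+O(s)$. Letting $s\to0$ and then $\delta\to0$ shows that $\tilde\mu_\infty(\Sigma)=0$.

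The first case places every limit on $M$, and the second places it on traps. Finally, $\mu(\mathcal N\setminus\mathcal T_M)=O(1/(\beta R^2))\to0$. ∎

## C The Limit of the Target

Suppose that $T$ has a unique minimizer $m_\star$, and let $v=u+\frac12\eta^2\operatorname{tr}H$. Outside a fixed neighborhood $O$ of $m_\star$,
$$v\ge\eta^2(T(m_\star)+c)+u/2.$$
Where $u\ge C\eta^2$, this follows from boundedness of $H$. Elsewhere the point is within $O(\eta)$ of $M$, and it follows from continuity.

On the ball of radius $\beta^{-1/2}$ about $m_\star$, we have $\beta v\le BT(m_\star)+C$. Since $u$ grows quadratically,
$$\int_{O^c}(1+|\theta|)\,d\pi^\star\le C\beta^{d/2}e^{-cB}\to0.$$
Hence $W_1(\pi^\star,\delta_{m_\star})\to0$.

## D Analysis of the Selection Rule

A *valley of level $t$* is a connected component of $\{x\in M:T(x)<t\}$. The proof has three parts:

- bound from above the probability of entering a valley, using a test function;
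- bound it from below, by exhibiting climbs and bursts;
- solve the resulting inequalities for the exponential weights of $\nu$.

Put
$$n=\min\{1/\lambda,B\},\qquad\rho=\max\{\sqrt{n/\beta},\ \eta^2n\}.$$
Then $\beta^{-1/2}\le\rho\le\beta^{-\alpha}$. If $\sigma<\infty$, then $n=1/\lambda$. If $0<\sigma<\infty$, then $\log(1/\rho)\sim\alpha\ell$, and so
$$\frac{c_0\log(1/\rho)}{\lambda B}\to\sigma.\tag{10}$$

### D.1 Auxiliary test functions

Fix a valley $W$ whose level $t$ is a regular value of $T$. Take $\delta\in(0,1/8)$ so small that $T+2\delta<t$ at the points of $W$ where $|\nabla T|\le\delta$. Choose a smooth $\psi$ on $M$ with
$$(1-2\delta)c_0\le\psi h\le(1-\delta)c_0.$$
For an arbitrary constant $A>0$, define a number $q$ and a function $p$ on $M$ as follows.

| Regime | $q$ | $p$ |
|---|---|---|
| $\sigma=\infty$ | $(1-\delta)B$ | $AB/\log(1/\rho)$ |
| $0<\sigma<\infty$ | $(1-\delta)B$ | $\psi/\lambda$ |
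| $\sigma=0$ | $A\log(1/\rho)/\lambda$ | $\psi/\lambda$ |

In every regime, $q$ and $\min p$ tend to infinity, and
$$q\le(1-\delta)B,\quad\lambda q=O(\ell),\quad\|p\|_{C^2}=O(\min p)=O(n),\quad\lambda ph\le(1-\delta)c_0.$$
On $\mathcal N$, let $w=u+\ell^6\rho^2$ and
$$F_1=q\,(T(x)-t+\ell^2u),\qquad F_2=\tfrac12p(x)\log(w/R^2).$$
Set $\Psi=\min\{1,e^{F_1}+e^{F_2}\}$ on $\mathcal T_W$, and $\Psi=1$ elsewhere. This function is continuous and $\beta^2$-Lipschitz.

### D.2 Preliminary results

**Lemma D.1.** *We have $P\Psi-\Psi\le\lambda\beta\,Q(x)$ on $\mathcal T_W$ and $P\Psi-\Psi\le0$ elsewhere, where*
$$Q(x)=e^{q(T(x)-t+\delta)}\mathbf 1_{\{|\nabla T(x)|\le\delta\}}+\rho^{(1-\delta)p(x)}\le e^{-\delta q}+\rho^{(1-\delta)p(x)}.$$

*Proof.* Only points with $\Psi(\theta)<1$ need attention. All estimates are uniform over these points.

*Step 1: truncation.* Replace $G_\eta$ by $\bar G=G_\eta\mathbf 1_{\{|Z|^2\le\ell^2n\}}$, and discard the event $\lambda|\xi|^2>\ell^2$. Call the resulting kernel $\bar P$. We use the Lipschitz bound for the first change and $0\le\Psi\le1$ for the second. This gives
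$$|P\Psi-\bar P\Psi|=O(\lambda e^{-\ell^2n/8})=o(\lambda\rho^{p(x)}).$$
For $|Z|^2\le\ell^2n$, (4) gives
$$|\zeta|\le C\ell^2\rho|Z|,\qquad|\bar G|\le CR|Z|^2.\tag{11}$$
Every retained step therefore has length $O(\ell^{-3})$. It cannot reach another valley of level $t$, so $\Psi\le e^{F_1}+e^{F_2}$ at its endpoint.

Write $\theta^+=\theta-\lambda\bar G$. For $F\in\{F_1,F_2\}$, we have $\lambda\|\nabla^2F\|_\infty/\beta\to0$. A Taylor bound followed by Gaussian integration in $\xi$ yields
$$\bar Pe^F\le\mathbb E\exp\Big\{F(\theta^+)+\frac\lambda\beta\Big[(1+o(1))|\nabla F(\theta^+)|^2+C\|\nabla^2F\|_\infty\Big]\Big\}.\tag{12}$$

*Step 2: the function $F_1$.* Along a retained step, $\nabla F_1=q(\nabla T(x)+o(1))$. Also $\|\nabla^2F_1\|_\infty\le Cq\ell^2$. The second term in the exponent of (12) is thus at most
$$\lambda q\eta^2\big((1-\delta)|\nabla T(x)|^2+o(1)\big).$$
Let $D=F_1(\theta^+)-F_1(\theta)$. By (11), $|D|\le C\lambda q|\bar G|\le|Z|^2/8$. Then (4) and (8) give
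$$\begin{aligned}
\mathbb Ee^D-1&\le\mathbb ED+\mathbb E[D^2e^{|D|}]\\
&\le\lambda q\Big[-\eta^2|\nabla T(x)|^2-\ell^2|g|^2+C(1+\lambda\ell^2+\lambda q)(|g|^2+\eta^4)+o(\eta^2)\Big].
\end{aligned}$$
Since $\lambda\to0$ and $\lambda q=O(\ell)$, the term $-\ell^2|g|^2$ absorbs the other multiples of $|g|^2$. Hence
$$\bar Pe^{F_1}\le e^{F_1}\exp\big\{\lambda q\eta^2(-\delta|\nabla T(x)|^2+o(1))\big\}.$$
So $\bar Pe^{F_1}-e^{F_1}$ is non-positive where $|\nabla T|>\delta$. Elsewhere it is at most $\lambda e^{q(T(x)-t+\delta)}$.

*Step 3: the function $F_2$.* Put $m=\lambda p(x)$ and $m_0=(1-\delta)c_0/h(x)$, so that $m\le m_0$. For $j=1,2$,
$$\|\nabla^jF_2\|_\infty\le Cp(x)(\ell^3\rho)^{-j}.$$
The second term in the exponent of (12) is therefore $o(m)$.

By (11), the contribution of $\zeta$ changes $F_2$ by $O(m/\ell)|Z|^2$. The variation of $p$ along the rest of the step contributes $O(m\ell R)|Z|^2$. It remains to bound $\frac12p(x)\log(w'/w)$, where primes denote values at $\theta-\lambda(g\cdot Z)Z$.

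Let $\bar h=h(x)+o(1)$ bound $\|H\|$ on the ball of radius $\ell^{-2}$ about $\theta$. Since $u(\theta-g/\bar h)\ge0$, we have $|g|^2\le2\bar hu$. With $y=\lambda\bar h|Z|^2$, it follows that
$$w'\le w+\tfrac12\lambda(g\cdot Z)^2(y-2)\le w\max\{1,(y-1)^2\}\le w\,e^{y/c_0}.$$
The last inequality is the definition (2).

The event $\mathcal G=\{|Z|^2\le\ell^2n,\ y\le1\}$ has probability tending to one. Using the first bound on $\mathcal G$ and the last one off it, we obtain $F_2(\theta^+)-F_2(\theta)\le mY$, where
$$Y=-\frac{(g\cdot Z)^2}{4w}\mathbf 1_{\mathcal G}+\frac{\bar h|Z|^2}{2c_0}\mathbf 1_{\mathcal G^c}+o(1)|Z|^2.$$
Because $m_0\bar h/c_0\le1-\delta/2$, dominated convergence gives
$$\mathbb Ee^{m_0Y}\le\big(1+m_0|g|^2/(2w)\big)^{-1/2}+o(1).$$
Jensen's inequality gives $\mathbb Ee^{mY}\le(\mathbb Ee^{m_0Y})^{m/m_0}$.

If $u\ge\ell^6\rho^2$, then $|g|^2/w\ge c$, and so $\bar Pe^{F_2}\le e^{F_2}$. Otherwise,
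$$\bar Pe^{F_2}-e^{F_2}\le m\,(\sqrt2\,\ell^8\rho)^{p(x)}\le\tfrac12\lambda\beta\rho^{(1-\delta)p(x)}.$$
Adding the three estimates proves the lemma. ∎

Let $N=\lfloor\beta/\lambda\rfloor$, and fix a compact set $W_0\subset W$. The *entry event* $\mathcal C$ is that, for some $i\le j\le N$,
$$\theta_i\notin\mathcal T_W,\qquad u(\theta_j)\le R^2/4,\qquad\Pi\theta_j\in W_0.$$

**Lemma D.2.** *For the chain started from $\mu$, we have $\mathbb P_\mu(\mathcal C)\le2\beta^2\int_WQ\,d\nu$ plus a negligible term.*

*Proof.* On $\mathcal C$, the value of $\Psi$ falls from $1$ to at most $1/2$. Apply optional stopping between the first time that $\Psi=1$ and the first later time that $\Psi\le1/2$, both capped at $N$. This gives
$$\tfrac12\mathbb P_\mu(\mathcal C)\le\sum_{k<N}\mu P^k\big((\Psi-P\Psi)_+\big)=\sum_{k<N}\mu P^k\big((P\Psi-\Psi)_+\big)+\mu(\Psi-P^N\Psi).$$
By Lemma D.1 and (7), the right side is at most
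$$N\lambda\beta\int_WQ\,d\nu+(2N\lambda\beta+1)N/K.$$
The last term is negligible. ∎

The next two lemmas give lower bounds. Both use the entropy inequality, valid for any laws $\mathbb P,\mathbb Q$ and any event $\mathcal A$:
$$\mathbb P(\mathcal A)\ge\exp\Big(-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(\mathcal A)}\Big).\tag{13}$$

**Lemma D.3 (Climbs).** *Let $\gamma:[0,s_1]\to M$ be smooth. Put $k_1=\lfloor s_1/(\lambda\eta^2)\rfloor$ and*
$$\mathcal S(\gamma)=\tfrac14\int_0^{s_1}|\dot\gamma+\nabla T(\gamma)|^2\,ds.$$
*For every neighborhood $O'$ of $\gamma(s_1)$, there is a neighborhood $O$ of $\gamma(0)$ such that, uniformly over $\theta_0\in\mathcal T_O$,*
$$\mathbb P\big(u(\theta_{k_1})\le R^2/4,\ \Pi\theta_{k_1}\in O'\big)\ge e^{-B(\mathcal S(\gamma)+o(1))}.$$

*Proof.* Let $b=\dot\gamma+\nabla T(\gamma)$. Define $\mathbb Q$ by shifting the means of the $\xi_k$ so as to add $\lambda\eta^2b(\lambda\eta^2k)$ to step $k$. The relative entropy is $B(\mathcal S(\gamma)+o(1))$.

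The added drift is $O(\eta^2)$, so (6) still holds under $\mathbb Q$. Let $k_2$ be the smaller of $k_1$ and the exit time from $\mathcal N$. Summing (6) gives
$$\mathbb E_{\mathbb Q}\Big[u(\theta_{k_2})+\frac\lambda2\sum_{k<k_2}|g(\theta_k)|^2\Big]\le R^2+C/B\to0.\tag{14}$$
Thus the chain stays in $\mathcal N$ with probability tending to one.

On $\mathcal N$ we have $|g|^2\ge cu$. By (6), the expectation of $u(\theta_{k_1})$ on the event of staying is at most $(1-c\lambda)^{k_1}R^2+C/\beta=o(R^2)$.

Extend $\Pi$ to a smooth compactly supported map and let $x_k=\Pi\theta_k$. By (5) and (8), the increments before time $k_2$ have conditional mean
$$\lambda\eta^2\big[D\Pi(x_k)\,b(\lambda\eta^2k)-\nabla T(x_k)\big]+O\big(\lambda(|g|^2+1/\beta)\big).$$
Their conditional variance is $O(\lambda(|g|^2+1/\beta))$. By (14), the accumulated errors and variances tend to zero in expectation.

Doob's and Grönwall's inequalities now show that $x_k$ follows the equation $\dot x=D\Pi(x)b-\nabla T(x)$ in probability. The path $\gamma$ solves this equation. For small $O$, the required event therefore has $\mathbb Q$-probability tending to one, and (13) applies. ∎

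**Lemma D.4 (Bursts).** *Let $\sigma<\infty$, let $z,z'\in M$, and let $\delta>0$. There is a neighborhood $O$ of $z$ with the following property. From any $\theta_0\in\mathcal T_O$, with probability at least*
$$\rho^{(c_0/h(z)+\delta)/\lambda},$$
*the chain leaves $\mathcal T_M$ and then comes within $O(\rho)$ of $z'$, all before time $N$.*

*Proof.* By the cost of an event we mean minus its log-probability. Since $\log(1/\rho)\asymp\ell$, costs of order $o(\ell/\lambda)$ can be ignored. Write $h=h(z)$, and let $e$ be a top unit eigenvector of $H(z)$.

For a bounded vector $a$ and $\varsigma\le1$, a *move $a$* is the event $\{|Z-a/\sqrt\lambda|\le\varsigma,\ |\xi|\le1\}$. Its cost is at most $(|a|^2/2+o(1))/\lambda+d\log(1/\varsigma)$. By (4), it produces
$$\theta'=\theta-(g\cdot a)a+O(\varsigma\sqrt\lambda|g|+\rho).\tag{15}$$
We take $\varsigma=1$ except in the last move. The stages below are joined by the strong Markov property.

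*Stage 1: seeding.* We reach $|g|\ge\rho_1:=\ell^{1/8}\rho$ with displacement $o(1)$ and cost $o(\ell/\lambda)$. Assume that $|g|<\rho_1$ initially, since otherwise there is nothing to do.

Suppose first that $\rho=(\lambda\beta)^{-1/2}$. Shift the noise to add $\lambda\ell^{1/4}\rho\,e$ to each of $\lceil1/\lambda\rceil$ steps. The relative entropy is $O(\ell^{1/2}/\lambda)$.

Until $|g|$ reaches $\rho_1$, the estimator steps have total expected length $O(\rho_1)$. The partial sums of the centered Langevin noise are $O(\beta^{-1/2})$ in probability. So, with probability tending to one, the displacement at time $k$ is $k\lambda\ell^{1/4}\rho\,e+o(\ell^{1/4}\rho)$. By time $\lceil1/\lambda\rceil$, this would change $g\cdot e$ by at least $\frac12h\ell^{1/4}\rho\gg\rho_1$. The threshold is therefore reached, and (13) bounds the cost.

Suppose instead that $\rho=\eta^2/\lambda>(\lambda\beta)^{-1/2}$. Then $1/B\ll\lambda<\beta^{-\tau}$, which forces $\tau<1/3$. By Assumption 4.2(d), some unit vector $e'$ has both $\nabla^3u(z)[e',e',e']\ne0$ and $H(z)e'\ne0$.

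Require $|Z-\ell^{1/8}\lambda^{-1/2}e'|\le1$ and $|\xi|\le1$, at cost $O(\ell^{1/4}/\lambda)$. In (4), the cubic term produces a displacement of order $\ell^{1/2}\rho$ in direction $\pm e'+o(1)$. The linear term contributes only $O(\ell^{3/8}\rho)$. Hence $|g|\ge\rho_1$ after this step.

*Stage 2: amplification.* Work in a ball about $z$ on which $\|H-H(z)\|\le\delta_1$, with $\delta_1$ small. While $|g|\ge\rho_1$, (15) gives
$$g'=g-(g\cdot a)H(z)a+O(\delta_1|g|).$$
Let $g^\perp$ be the part of $g$ orthogonal to $e$, and choose the sign of $e$ so that $g\cdot e\ge0$. First make the move
$$a=\sqrt{32/h}\,\Big(e+\frac{g}{4|g|}\Big).$$
Put $s=\sqrt{2h}\,(g\cdot a)$, which is at least $2|g|$. The vector $(g\cdot a)H(z)a$ has $e$-component at least $3s$ and orthogonal part at most $s$. Therefore $|g'\cdot e|\ge\max\{|g'^\perp|,|g|\}$.

Next repeat the move $a=\sqrt{y_0/h}\,e$, where $y_0$ attains the minimum in (2). Each repetition preserves $|g\cdot e|\ge|g^\perp|$ and multiplies $|g\cdot e|$ by at least $y_0-1-C\delta_1$. Stop when $|g|$ exceeds a small constant $\delta_2$. The displacements grow geometrically and sum to $O(\delta_2)$, so the chain stays in the ball.

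The cost of this stage is at most
$$\frac{y_0/(2h)+o(1)}{\log(y_0-1-C\delta_1)}\cdot\frac{\log(1/\rho)}\lambda\le\Big(\frac{c_0}h+\frac\delta2\Big)\frac{\log(1/\rho)}\lambda.$$
The chain is now outside $\mathcal T_M$.

*Stage 3: landing.* In (15), any displacement $D$ with $g\cdot D<0$ is produced by $a=D/\sqrt{-g\cdot D}$. First take $D=-A_1g/|g|$ with a large constant $A_1$. By dissipativity and linear growth of $g$, the new point satisfies $g(\theta')\cdot(z'-\theta')\le-1$. Then take $D=z'-\theta'$, with $\varsigma=1/\beta$.

These two moves cost $O(1/\lambda+\ell)=o(\ell/\lambda)$ and end within $O(\rho)$ of $z'$. The total number of steps is $O(1/\lambda+\ell)$, which is less than $N$. ∎

### D.3 Proof of Theorem 4.3

By the moment bound in Lemma B.1, it suffices to show that every weak limit of $\mu$ is supported on $S_\sigma$. We may pass to subsequences.

**The case $\sigma=0$.** Let $z'\in S_0$, and let $z$ be a trap with $h(z)>h(z')$. Choose a small valley $W\ni z'$ of regular level with $h_W:=\max_{\overline W}h<h(z)$. Take $W_0$ to be a neighborhood of $z'$.

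Choose $A$ so large that $e^{-\delta q}\le\rho^{c_0/(\lambda h_W)}$. Lemmas D.2 and D.4 give, for a neighborhood $O$ of $z$,
$$\nu(O)\,\rho^{(c_0/h(z)+\delta)/\lambda}\le\mathbb P_\mu(\mathcal C)\le5\beta^2\rho^{(1-3\delta)c_0/(\lambda h_W)}.$$
For small $\delta$, this gives $\nu(O)\le5\beta^2\rho^{c/\lambda}\to0$. Lemma B.1 completes this case.

**Rate inequalities for $\sigma>0$.** If $\sigma<\infty$, let $\kappa=\sigma/h$. If $\sigma=\infty$, let $\kappa\equiv A$, with $A>\max T-\min T$. By (10) and the choice of $p$,
$$\rho^{(1-\delta)p}\le e^{-B(1-4\delta)\kappa}.$$

Every sequence of probability measures on a compact metric space has a subsequence satisfying a large deviation principle at a given diverging speed (Dembo & Zeitouni, 1998, Section 4.1). Apply this to $\nu/\nu(M)$ at speed $B$. We obtain a lower semicontinuous $I\ge0$ with $\min I=0$ such that
$$\liminf\frac1B\log\nu(O)\ge-\inf_OI,\qquad\limsup\frac1B\log\int_Fe^{Bf}d\nu\le\max_F(f-I).$$
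Here $O$ is any open set, $F$ any closed set, and $f$ any continuous function. Put $J=I-T$.

Lemma D.3 and (7) give
$$I(\gamma(s_1))\le I(\gamma(0))+\mathcal S(\gamma).$$
Taking unit-speed geodesics shows that $I$ is finite and Lipschitz. Taking $\dot\gamma=\nabla T$ shows that *$J$ is non-increasing along the upward gradient flow of $T$*.

For a valley $W$, let $j(W)$ be the minimum of $J$ over the critical points of $T$ in $W$. If the level $t$ is regular, Lemma D.2 with $\delta\downarrow0$ gives
$$\liminf\Big(-\frac1B\log\mathbb P_\mu(\mathcal C)\Big)\ge\Phi(W):=\min\Big\{t+j(W),\ \min_{\overline W}(I+\kappa)\Big\}.$$

We now exhibit two ways to realize $\mathcal C$, choosing $W_0$ to contain a neighborhood of the endpoint. The first is a short path across $\partial W$, using Lemma D.3. The second, available when $\sigma<\infty$, is a burst from any $z\in M$ into $W$, using Lemma D.4. They give, respectively,
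$$\min_{\partial W}I\ge\Phi(W),\tag{16}$$
$$I_0:=\min_M(I+\kappa)\ge\Phi(W)\qquad(\sigma<\infty).\tag{17}$$

Call a valley of level $t$ *sealed* if $T+\kappa\ge t$ on it.

**Claim 1.** *$J$ is constant on every sealed valley.*

Let $W$ be sealed, of level $t$. Let $W'\subset W$ be a valley of regular level $s<t$. We first show that
$$j':=\min_{\overline{W'}}J=j(W').\tag{18}$$
Follow the upward flow from a minimizer of $J$. If it converges to a critical point in $W'$, then (18) holds. Otherwise it reaches $\partial W'$, so $\min_{\partial W'}I=s+j'$. Sealing gives $\min_{\overline{W'}}(I+\kappa)\ge t+j'>s+j'$. Thus (16) forces $j'\ge j(W')$, which proves (18).

Let $t_1<\dots<t_k$ be the critical values of $T$ in $W$, and put $t_{k+1}=t$. Suppose that $J$ takes finitely many values on $W\cap\{T\le t_i\}$. This holds for $i=1$.

Consider a valley $W'\subset W$ of regular level $s\in(t_i,t_{i+1})$. The set $W'\cap\{T\le t_i\}$ is connected. Indeed, it is the decreasing intersection of the compact sets $W'\cap\{T\le s'\}$ with $t_i<s'<s$, and each of these is a retract of $W'$ under the flow.

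So $J$ equals $j(W')$ on this set, which contains all critical points in $W'$. Every point of $W'$ flows down to such a critical point, and hence $J\le j(W')$ on $W'$. By (18), $J$ is constant on $W'$.

It follows that $J$ takes finitely many values on $W\cap\{T<t_{i+1}\}$. Passing to $W\cap\{T\le t_{i+1}\}$ adds only limit points and finitely many traps. By induction, $J(W)$ is finite. Continuity and connectedness prove the claim.

**The case $\sigma=\infty$.** The whole of $M$ is a sealed valley of level $\min T+A$. Claim 1 gives $I=T-\min T$, so $\nu$ concentrates on $S_\infty$.

**The case $0<\sigma<\infty$.** A valley of level $t$ containing $x$ is sealed exactly when $\Lambda_\sigma(x)\ge t$.

Let $x$ maximize $E_\sigma$. For regular $t\in(T(x),\Lambda_\sigma(x))$, Claim 1 and (17) give $I_0\ge t+J(x)$. Letting $t\uparrow\Lambda_\sigma(x)$ and using $I\ge0$, we obtain
$$I_0\ge\max E_\sigma.\tag{19}$$

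**Claim 2.** *$I+E_\sigma\ge I_0$ on $M$.*

Suppose that $I+E_\sigma=J+\Lambda_\sigma$ has minimum $f_0<I_0$, attained at $x$. Put $t=\Lambda_\sigma(x)$ and $j_0=J(x)=f_0-t$.

First let $W$ be an unsealed valley of level $t$. Each critical point in $W$ has $\Lambda_\sigma<t$, so $t+j(W)>f_0$. For $s<t$ close to $t$, the set $W\cap\{T<s\}$ is a valley of regular level with the same critical points. Every point of $\partial W$ is a limit of boundary points of these valleys. Applying (16) to them and letting $s\uparrow t$ gives
$$I\ge\min\{t+j(W),I_0\}>f_0\quad\text{on }\partial W.$$
Thus *$J>j_0$ on the boundary of every unsealed valley of level $t$*.

Now let $V$ be the component of $\{T\le t\}$ containing $x$. By compactness and the definition of $\Lambda_\sigma$, it contains a point $z$ with $T(z)+\kappa(z)\le t$. In particular, $V$ is not an isolated trap at height $t$. So $V$ is a finite union of closures of valleys of level $t$.

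Let $V_1$ be the union of the closures of those valleys that are sealed and have $J\equiv j_0$. Any valley whose closure contains $x$ is sealed. If $x$ is interior, this follows from $\Lambda_\sigma(x)=t$. If $x$ is a boundary point, it follows from the italicized statement. By Claim 1, $x\in V_1$.

Likewise, any other valley whose closure meets $V_1$ has a boundary point with $J=j_0$. It is therefore sealed and has $J\equiv j_0$. Since $V$ is connected, $V_1=V$. But then
$$I_0\le I(z)+\kappa(z)\le j_0+t=f_0,$$
a contradiction. This proves Claim 2.

Claim 2 and (19) give $I\ge\max E_\sigma-E_\sigma$. Hence $\nu$ concentrates on $S_\sigma$. ∎

### D.4 Proof of Proposition 4.5

Choose a small valley $W\ni\theta_0$ of regular level with $\mathcal T_W\subset O$ for large $\beta$. Since $\sigma>0$, Lemma D.1 gives $P\Psi-\Psi\le\lambda e^{-cB}$ everywhere. Also $\Psi(\theta_0)\le e^{-cB}$. Therefore
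$$\mathbb P(\theta_k\notin O)\le\mathbb E\Psi(\theta_k)\le(1+\lambda k)e^{-cB}.\qquad∎$$

## E The Example and the Critical Step Size

### E.1 Realizing a Hessian profile

Let $h_1,\dots,h_r$ be smooth positive functions of $\varphi$, and take $0<h_0\le\min_{j,\varphi}h_j$. Write
$$\theta=(\varrho\cos\varphi,\varrho\sin\varphi,y_2,\dots,y_r),\qquad y_1=\varrho-1.$$
Choose a smooth $f$ with $f(\varrho)=(\varrho-1)^2/2$ for $\varrho\ge1/2$, with $f'<0$ on $(0,1)$, and with $f(\varrho)=f(0)-\varrho^2$ near zero. Let $\chi_0\ge0$ be a smooth cutoff supported in $[1/2,3/2]$ and equal to one on $[3/4,5/4]$. For small $\delta>0$, define
$$u=h_0\Big(f(\varrho)+\frac12\sum_{j\ge2}y_j^2\Big)+\chi_0(\varrho)\sum_{j=1}^r(h_j(\varphi)-h_0)\,\delta^2\big(1-e^{-y_j^2/(2\delta^2)}\big).$$

This loss satisfies Assumption 4.1. It is non-negative and vanishes exactly on the unit circle, where its normal Hessian is $\operatorname{diag}(h_1,\dots,h_r)$.

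For $j\ge2$, we have $y_j\partial_{y_j}u\ge h_0y_j^2$. For $\varrho>0$, the derivative $\partial_\varrho u$ has the sign of $\varrho-1$. Indeed, the only term that could have the other sign is $O(\delta^2)$, and it is supported where $|f'|\ge1/4$.

The only critical point off the circle is therefore the origin, which has a negative Hessian eigenvalue. Finally, on the circle, the third derivative taken once radially and twice tangentially equals $h_1\ne0$. So Assumption 4.2 holds whenever $\sum_jh_j$ has non-degenerate critical points.

### E.2 Proof of Theorem 4.4

Put $\sigma^\star=(r-1)L^2/2$, so that $\sigma_\beta=\sigma^\star\lambda^\star/\lambda$. By passing to subsequences, we may assume that $\sigma_\beta\to\sigma\in[0,\infty]$.

*Upper bounds.* Let $u\in\mathcal U(r,L)$ and $L^2/2\le\sigma<\infty$. Suppose that $m\in S_\sigma$ and $m\ne m_\star$. Since $E_\sigma(m)\ge E_\sigma(m_\star)$,
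$$0<T(m)-T(m_\star)\le\Lambda_\sigma(m)-\Lambda_\sigma(m_\star).$$
Connectedness gives $\Lambda_\sigma(m)\le\max\{\max T,\Lambda_\sigma(m_\star)\}$. As $\Lambda_\sigma(m)>\Lambda_\sigma(m_\star)$, it follows that $\Lambda_\sigma(m)\le\max T\le rL/2$.

On the other hand, $T\ge h/2$ and $\sigma\ge L^2/2$ give
$$\Lambda_\sigma(m_\star)\ge\min_{0<a\le L}\Big(\frac a2+\frac\sigma a\Big)=\frac L2+\frac\sigma L.$$
Therefore
$$0<\operatorname{tr}H(m)-\operatorname{tr}H(m_\star)\le(r-1)L-2\sigma/L.\tag{20}$$
This is impossible for $\sigma\ge\sigma^\star$. Hence $S_\sigma=\{m_\star\}$ for all $\sigma\in[\sigma^\star,\infty]$, and Theorem 4.3 together with Appendix C proves (i).

For $\omega\in[1,r-1]$, we have $\sigma=\sigma^\star/\omega\ge L^2/2$. So (20) and Theorem 4.3 give the upper bound in (iii).

*Lower bounds.* Fix $\omega>1$. In the example of Section 5, choose $s$ with
$$L<rs<rL-(r-1)L/\omega.$$
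By (3), $S_\sigma=\{m'\}$ for all $\sigma\in[0,\sigma^\star/\omega]$. Thus $\mu\to\delta_{m'}$ and $\pi^\star\to\delta_{m_\star}$ in $W_1$. These two points are at distance $2$, which proves (ii).

The limiting excess trace in this example is $rs-L-\epsilon$. It approaches $(r-1)L(1-1/\omega)$ as $s$ increases to its upper limit and $\epsilon\downarrow0$. This proves the lower bound in (iii) for $\omega>1$. The case $\omega=1$ follows from (i). ∎
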